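# Approximating Optimal Decision Trees with $r$ Items per Label

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the smallest consistent decision tree can be approximated when each label is carried by at most $r$ items. Giving every item its own leaf is an $r$-approximation, and we show that this is optimal. For every $r\ge2$ and $\epsilon>0$, it is NP-hard to tell whether $1+\epsilon$ leaves per *label* suffice or $1-\epsilon$ leaves per *item* are necessary. With $k$ labels, NP-hardness extends to $r\le 2^{\log^\gamma k}$ for every $\gamma<1$. Under the randomized Exponential Time Hypothesis, hardness extends to $r\le k^C$ for every constant $C$. For total external path length on $n$ items, the best ratio lies between $(1-\epsilon)r$ and $O(r\log n)$. We close with a lower bound for two labels: under the same hypothesis, one cannot efficiently find a consistent tree with $(1-\epsilon)n$ leaves even when $n^\epsilon$ leaves suffice.

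## 1 Introduction

We study the construction of small decision trees for labeled data. The input is a set of $n$ distinct $m$-bit strings, called *items*, each carrying one of $k$ labels. A *test* is a bit position, which we identify with the set of items having a 1 there. A decision tree has a test at each internal node and a label at each leaf. It is *consistent* if every item arrives at a leaf with its own label. Its *size* is its number of leaves, and its *total external path length* is the sum of their depths. We write OPT for the minimum size of a consistent tree. The items with a given label form a *class*, and we call the problem $r$-DT when no class has more than $r$ items.

Adler and Heeringa [2] compare the two ends of this family. In the problem DT every item has its own label, and they approximate total external path length within $\ln n+1$. In the problem ConDT there are just two labels, and they show that the same measure is far harder to approximate. Building on Moret's view of both as cases of one problem [15], they suggest that restrictions on the labeling govern approximability. This raises a quantitative question which we have not seen asked: *how does the best approximation ratio depend on the number of items per label?* The question is nontrivial already for $r=2$.

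For size, we show that the answer is exactly $r$, the ratio obtained by ignoring the labels. More precisely, it is hard to distinguish $\mathrm{OPT}\le(1+\epsilon)k$ from $\mathrm{OPT}\ge(1-\epsilon)n$ when $n=rk$. Both error terms are needed, since $\mathrm{OPT}=k$ and $\mathrm{OPT}=n$ can each be decided in polynomial time. The gap is NP-hard for $2\le r\le2^{\log^\gamma k}$. Under the randomized Exponential Time Hypothesis (ETH), it is hard for every polynomially bounded $r$. Misclassifying items does not help: in our negative instances, a tree with $\ell$ leaves is correct on at most $\ell+\epsilon n$ items.

The closest earlier lower bounds concern two labels. Hancock et al. [10] rule out constant ratios, and they rule out the ratio $2^{\log^\gamma \mathrm{OPT}}$ unless NP has quasi-polynomial algorithms. Under exponential-time assumptions, Alekhnovich et al. [3] rule out trees of size polynomial in OPT, and Koch, Strassle and Tan [13] rule out certain superpolynomial sizes. The latter authors also prove superconstant hardness for learners with queries [14]. These results place no bound on class sizes, and they do not determine the threshold for any $r$.

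Our construction also gives a new statement for two labels. It places the upper end of the gap at $(1-\epsilon)n$, essentially the size of a lookup table. It does so with a gap of $2^{\log^\gamma n}$ under NP-hardness, and with a gap of $n^{1-\epsilon}$ under randomized ETH.

The choice of measure matters. If depth is summed over items instead of leaves, Cicalese, Laber and Saettler [6] give an $O(\log n)$-approximation for every labeling. Our bounds show that the factor $r$ lost in passing from items to leaves is unavoidable.

We reduce from a covering problem that is essentially Hirahara's collective minimum monotone satisfying assignment problem [11]. Our derivation of its NP-hardness follows [9, 11]. Each covering element becomes a sparse set of items that a tree must split off in order to use that element. A small cover disturbs few classes, while a large one scatters almost all the items. This use of dispersing set systems is in the spirit of Umans [18].

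For polynomial $r$, we arrange for the scattered items to face the same problem again. This requires a much larger covering gap. We obtain it from a dense two-prover game, in the spirit of [1, 8], by the conditioning argument of correlation rounding [4, 17].

Section 2 gives the upper bounds. Section 3 gives the reduction and proves the matching lower bounds. Section 4 treats ConDT, and Section 5 lists open problems.

## 2 Approximating $r$-DT

A test that does not split the items reaching it can be removed. So in a consistent tree we may assume that every leaf receives an item.

**Theorem 1.** *$r$-DT has an $r$-approximation for size and an $O(r\log n)$-approximation for total external path length.*

*Proof.* Splitting until every item is alone gives $n\le rk\le r\cdot\mathrm{OPT}$ leaves.

For path length, use the algorithm of [6]. It finds a consistent tree whose sum of *item* depths is within $O(\log n)$ of the minimum. Every leaf holds between 1 and $r$ items, so this sum lies between the total external path length and $r$ times that length. □

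The two extreme values of OPT are easy to recognize.

**Theorem 2.** *For any labeling, one can decide in polynomial time whether $\mathrm{OPT}=k$ and whether $\mathrm{OPT}=n$.*

*Proof.* Suppose a consistent tree has $k$ leaves. For any two or more classes, the test at the lowest common ancestor of their leaves is constant on each class but not on their union. So the recursion that picks any such test never gets stuck. Conversely, if that recursion finishes, it produces $k$ leaves.

Next, we claim that $\mathrm{OPT}<n$ exactly when there are two items of one class with the following property: every item that matches them on all tests where they agree is also in their class. Two items sharing a leaf have this property. Conversely, given such a pair, apply the tests where they agree, omitting those that do not split the current set. Give every item that branches off its own leaf. The pair then shares a leaf, and no leaf is empty. □

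## 3 Beating the Ratio $r$ is Hard

Throughout, $r=r(k)\ge2$ is an integer function computable in time polynomial in $k$. We consider the following problem, $\mathrm{Gap}(r,\epsilon)$.

**Input:** An instance with $k$ classes of exactly $r$ items each.

**Yes:** Some consistent tree has at most $(1+\epsilon)k$ leaves.

**No:** For every $\ell$, every tree with $\ell$ leaves classifies at most $\ell+\epsilon n$ items correctly.

In the No case, $\mathrm{OPT}\ge(1-\epsilon)n$.

### 3.1 Reduction from Covering to $r$-DT

A *covering instance* has a set of *tokens*, an integer $W$, and a list $E$ of *constraints*. Each constraint is a family of token sets of size at most $W$, called its *terms*. A token set *satisfies* a constraint if it contains one of its terms. The instance is *complete* if some set of at most $W$ tokens satisfies every constraint. It is *$(K,\eta)$-sound* if no set of at most $K$ tokens satisfies more than $\eta|E|$ constraints.

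Fix an integer $G\ge1$ and make $G$ disjoint copies of the tokens. Give each constraint the $G$ copies of each of its terms. A complete instance now has a solution $\Lambda_g$ inside each copy $g$. A sound instance remains sound, because a token set can be projected onto the original tokens.

We also need a set system indexed by these tokens. Let $\beta,p,\theta\in(0,1)$ satisfy $rp^G\le\beta^G$, and let $J$ be an integer. A *design* has $k_0$ groups of $r$ points each, for a total of $n_0=rk_0$ points. Each token $t$ *touches* some groups and has a set $P(t)$ of points, all lying in groups it touches. Write
$$I(A)=\bigcap_{t\in A}P(t),\qquad U(A)=\bigcup_{t\in A}P(t),$$
where $I(\emptyset)$ is the set of all points. For every set $A$ of $g\le G$ tokens we require:

- **(D1)** At most $2\beta^gk_0$ groups are touched by all tokens of $A$, and $|I(A)|\le2p^gn_0$.
- **(D2)** If $g<G$ and $\Lambda$ is a set of $J$ tokens outside $A$, then $|I(A)\setminus U(\Lambda)|\le\theta p^gn_0$.
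- **(D3)** If $t\notin A$, then at most $2\beta p^gn_0$ points of $I(A)$ lie in groups touched by $t$.
- **(D4)** If $g=G$, then at most $\beta p^Gn_0$ points of $I(A)$ share a group with another point of $I(A)$.

From a covering instance and a design we build an instance of $r$-DT. The items are the pairs (constraint, point), and the classes are the pairs (constraint, group). Thus $k=|E|k_0$ and $n=|E|n_0$. We extend $P$, $I$, $U$ and touching to items and classes by ignoring the constraint. There are three kinds of tests:

- a *singleton test* $\{x\}$ for each item $x$;
- a *token test* $P(t)$ for each token $t$, with *token set* $\{t\}$;
- a *class test* $v\cup U(\alpha)$ for each class $v$ and each term $\alpha$ of its constraint, with token set $\alpha$.

A class test removes exactly its own class once the items of $U(\alpha)$ are gone.

**Lemma 1.** *If the covering instance is complete and $W\beta\le1/2$, then there is a consistent tree with at most $(1+4W\beta)k$ leaves. Each leaf holds either a single item or a subset of $v\setminus U(\alpha)$ for some class test $v\cup U(\alpha)$.*

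*Proof.* Run the procedure of Figure 1 on all items with $g=0$. Omit tests that do not split the current set, and omit calls on empty sets.

```
BUILD(S, g)
1  if g = G
2     then separate S by singleton tests and return
3  for each token t in Λ_{g+1}
4     do test P(t), and call BUILD(S ∩ P(t), g+1) on the 1-branch
5        S ← S \ P(t)
6  for each class v that meets S
7     do choose a term α ⊆ Λ_{g+1} of the constraint of v
8        test v ∪ U(α), and make the 1-branch a leaf labeled v
9        S ← S \ v
```
**Fig. 1.** The tree for a complete instance.

After line 5 has run for every token, $S$ is disjoint from $U(\Lambda_{g+1})$. Hence line 8 removes exactly $S\cap v$. So the tree is consistent and its leaves have the stated form.

There are at most $W^g$ calls at level $g$, and each has $S\subseteq I(A)$ for some set $A$ of $g$ tokens. The top call creates at most $k$ leaves of its own. By (D1), a call with $0<g<G$ creates at most $2\beta^gk$. A call with $g=G$ creates at most $2p^Gn\le2\beta^Gk$. The total is at most $k+2k\sum_{g\ge1}(W\beta)^g\le(1+4W\beta)k$. □

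For use in Section 4, we prove slightly more than the No condition. Call an item $x$ of class $v$ *exposed* in a tree if some node with a class test $v\cup U(\alpha)$ is reached by $x$ and by another item of $v$, and at least one of these two items lies outside $U(\alpha)$.

**Lemma 2.** *Suppose the covering instance is $(2J,\eta)$-sound, $|E|\ge1/\eta$, $J\ge W$, and $B:=2Jp\ge1$. Let*
$$\epsilon_0=GB^{G-1}(4\eta+\theta+3BW\beta).$$
*In every tree, all but at most $\epsilon_0n$ items $x$ have both of the following properties:*

1. *$x$ is not exposed.*
2. *If $x$ is classified correctly, then no other item of its class reaches its leaf.*

*In particular, a tree with $\ell$ leaves classifies at most $\ell+\epsilon_0n$ items correctly.*

*Proof.* Fix a tree. A *state* is a pair $(\nu,A)$ of a node and a token set, and its *level* is $|A|$. We generate states recursively, starting from $(\text{root},\emptyset)$.

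A state of level less than $G$ has a *route*, which is a path descending from $\nu$:

- At a singleton test, the route takes the 0-branch.
- At a test whose token set meets $A$, it takes the 1-branch. We call such a test *settled*.
- At any other test, it takes the 0-branch. We call such a test *open*.

Let $\Lambda$ be the union of the token sets of the open tests passed so far. The route stops at a leaf, or as soon as $|\Lambda|\ge J$. At the end, $\Lambda$ is disjoint from $A$ and $|\Lambda|<J+W\le2J$.

For each $t\in\Lambda$, take the first open test on the route whose token set contains $t$. Let $\alpha_t$ be that token set and let $\nu_t$ be the test's 1-child. Generate the state $(\nu_t,A\cup\{t\})$. Altogether there are at most $(2J)^g$ states of level $g$.

We next discard some items. For each state of level $g<G$, discard every $x\in I(A)$ for which one of the following holds:

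- **(a)** The constraint of $x$ is satisfied by $\Lambda$, or the route ends at a leaf with the label of $x$.
- **(b)** $|\Lambda|\ge J$ and $x\notin U(\Lambda)$.
- **(c)** For some $t\in\Lambda$, we have $x\in P(t)$ and a token of $\alpha_t\setminus\{t\}$ touches the class of $x$.

Rule (a) involves at most $\eta|E|+1\le2\eta|E|$ constraints, so by (D1) it discards at most $4\eta p^gn$ items. Rule (b) discards at most $\theta p^gn$ items by (D2). For rule (c), note that $\alpha_t$ is disjoint from $A$. So (D3), applied to $A\cup\{t\}$, bounds the number discarded by $2J\cdot W\cdot2\beta p^{g+1}n=2BW\beta p^gn$.

For each state of level $G$, discard the items of $I(A)$ that have a classmate in $I(A)$. By (D4) there are at most $\beta p^Gn$ of them. The total fraction discarded is at most
$$\sum_{g<G}B^g(4\eta+\theta+2BW\beta)+B^G\beta\le\epsilon_0 .$$

Let $x$ be an item that was never discarded. Say that a state $(\nu,A)$ *holds* $x$ if $x$ reaches $\nu$ and every item of its class that reaches $\nu$ lies in $I(A)$. The initial state holds $x$.

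*Claim.* Suppose a state of level less than $G$ holds $x$. Then $x$ is not exposed at any test passed by its route. Moreover, $x$ is misclassified at the end of the route, or leaves the route at the test $\{x\}$, or leaves the route directly into a state of the next level that holds it.

*Proof.* By (a), no open test on the route is a class test for the class of $x$. At a settled test with token set $\alpha$, every arriving member of that class lies in $I(A)\subseteq U(\alpha)$. So $x$ is not exposed at these tests, and it cannot leave the route at a settled test.

If $x$ follows the whole route, then $x\notin U(\Lambda)$. By (b), $|\Lambda|<J$, so the route ends at a leaf. By (a), that leaf misclassifies $x$.

The remaining case is that $x$ leaves at an open test, say with token set $\alpha$. Then $x\in P(t)$ for some $t\in\alpha$. This is the first open test containing $t$, since otherwise $x$ would have left earlier. So $\alpha=\alpha_t$ and $x$ reaches $\nu_t$. Any classmate reaching $\nu_t$ lies in $I(A)\cap U(\alpha_t)$. By (c), $t$ is the only token of $\alpha_t$ that touches the class, so the classmate lies in $P(t)$. Hence $(\nu_t,A\cup\{t\})$ holds $x$. □

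Apply the claim repeatedly. If a state of level $G$ holds $x$, then $x$ is the only member of its class at that node, because $x$ was not discarded. So $x$ is either misclassified or separated from all its classmates, and it is not exposed before that happens. Both properties follow.

Finally, each leaf contains at most one correctly classified item that was not discarded. □

### 3.2 NP-Hardness

We use the low-error PCP theorem of Dinur, Fischer, Kindler, Raz and Safra.

**Theorem 3 ([7]).** *For every $\gamma'<1$ there are constants $D$ and $c>0$ and a polynomial-time reduction with the following properties. It maps a 3SAT formula of size $N$ to a list of constraints, each on at most $D$ variables, over an alphabet of size $2^{O(\log^{\gamma'}N)}$. If the formula is satisfiable, all the constraints can be satisfied. Otherwise, at most a fraction $\delta=2^{-c\log^{\gamma'}N}$ of them can be.*

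**Theorem 4.** *Let $0<\gamma<1$ and $r(k)\le2^{\log^\gamma k}$ for large $k$. Then $\mathrm{Gap}(r,2^{-\log^\gamma k})$ is NP-hard. Hence, for every $\epsilon>0$, $r$-DT has no $(1-\epsilon)r$-approximation for size unless* **P=NP**.

*Proof.* Apply Theorem 3 with $\gamma'\in(\gamma,1)$, and repeat the list $E$ of constraints until $|E|\ge N$. Put
$$R=\lfloor\delta^{-1/(5D+2)}\rfloor,\qquad W=D|E|,\qquad \eta=\frac1{12R},\qquad\theta=\frac1{3R}.$$
Choose a prime $q$ with $54WR^3\le q\le108WR^3$, and let $J=3Rq$ and $G=1$. We assume that $N$ is large.

*The covering instance.* Let $d_u$ be the number of constraints containing the variable $u$. For each value of $u$, create a *bundle* of $d_u$ new tokens. Each satisfying assignment of a constraint gives one term, namely the union of the corresponding bundles. An assignment to all variables uses $\sum_ud_u\le W$ tokens, so a satisfiable formula gives a complete instance.

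Suppose the formula is unsatisfiable and $|\Lambda|\le2J\le648DR^4|E|$. Let $L_u$ be the set of values of $u$ whose bundles lie in $\Lambda$. Then
$$\sum_{e\in E}\sum_{u\in e}|L_u|=\sum_ud_u|L_u|\le|\Lambda| .$$
By Markov's inequality, in all but an $\eta/2$ fraction of the constraints every list has size at most $K=1296DR^4/\eta=O(R^5)$.

Give each variable a random value from its list, or an arbitrary value if the list is empty. If $\Lambda$ satisfies one of these short-list constraints, then the random assignment satisfies it with probability at least $K^{-D}$. So $\Lambda$ satisfies a fraction at most $\eta/2+\delta K^D$. Since $\delta K^D=O(R^{-2})$, the instance is $(2J,\eta)$-sound.

*The design.* Let $d\ge2$ be least such that $q^{d-1}$ is at least the number of tokens. Give the tokens distinct vectors $a_t\in\mathbb F_q^d$ with first coordinate 1. The groups are the vectors $y\in\mathbb F_q^d$. This fixes $k=|E|q^d=N^{\Theta(1)}$, and therefore $r=r(k)\le2^{\log^\gamma k}\le R$.

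The points are the pairs $(y,i)$ with $1\le i\le r$. Put
$$P(t)=\{(y,i):\langle a_t,y\rangle=i\},$$
and let $t$ touch the groups that meet $P(t)$. Take $p=1/q$ and $\beta=r/q$.

For uniform $y$, the values $\langle a_t,y\rangle$ are uniform and pairwise independent. This gives (D1) and (D3). Property (D4) holds because $P(t)$ has at most one point in each group. For (D2), the number of tokens $t\in\Lambda$ whose set contains a random point has mean $Jp=3R$ and variance at most $3R$. By Chebyshev's inequality, this number is zero with probability at most $\theta$.

*The gap.* We have $B=6R$ and $W\beta\le1/(54R^2)$. Thus $4W\beta\le1/R$ in Lemma 1, and $\epsilon_0\le1/R$ in Lemma 2. The construction is deterministic and takes polynomial time. □

### 3.3 Polynomially Many Items per Label

Randomized ETH says that for some $c>0$, no randomized algorithm decides 3SAT on $N$ variables in time $2^{cN}$. By the sparsification lemma [12], it implies that formulas of *size* $N$ cannot be decided in randomized time $2^{O(N^{0.96})}$. We use only this consequence, together with the theorem of Moshkovitz and Raz.

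**Theorem 5 ([16]).** *There is a constant $c\ge1$ such that the following holds for every $\delta=\delta(N)\le1/2$. A 3SAT formula of size $N$ reduces to a bipartite graph with a constraint on each edge. The graph has at most $N^{1+o(1)}\delta^{-c}$ edges, the alphabet has size at most $2^{\delta^{-c}}$, and the running time is polynomial in these bounds. If the formula is satisfiable, all edges can be satisfied. Otherwise, at most a $\delta$ fraction can be.*

We first make the covering gap an arbitrarily large power of $W$.

**Lemma 3.** *For every integer $\lambda\ge1$ there are a constant $D$ and a randomized algorithm, running in time $2^{O(N^{0.96})}$, that does the following with probability $1-o(1)$. Given a formula of size $N$, and writing $s=\lceil N^{1/10}\rceil$, it either decides the formula or outputs a covering instance with $W=2s$ and $|E|=s^{2D}$. This instance is complete if the formula is satisfiable, and $(s^\lambda,1/s)$-sound otherwise.*

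*Proof.* Apply Theorem 5 with $\delta=s^{-1/(4c)}$ and remove isolated vertices. There are $F\le N^{1+o(1)}s^{1/4}$ edges, and the alphabet has size at most $2^{s^{1/4}}$.

Call a vertex *heavy* if its degree exceeds $F/s^5$. There are at most $2s^5$ heavy vertices. If they meet at least half of the edges, try all assignments to them, and check separately for each other vertex whether its edges to heavy vertices can be satisfied. This decides the formula in time $2^{O(s^{5.25})}$. Otherwise delete the heavy vertices, leaving $F'\ge F/2$ edges.

Place each left vertex in one of $s$ *rows* and each right vertex in one of $s$ *columns*, independently and uniformly. A *cell* is a row together with a column. The number of edges in a cell has mean $F'/s^2$. Its variance is at most $F'(2F/s^5)/s^2$, since edges without a common endpoint are independent. By Chebyshev's inequality and a union bound, with probability at least $1-16/s$ every cell has at least $F'/(2s^2)$ edges.

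By Chernoff's bound, with high probability every row and column has at most $N^{1+o(1)}s^{-3/4}$ vertices, and hence at most $2^{N^{0.96}}$ assignments. We abort if either of these two conditions fails.

A token is a row or a column together with an assignment to its vertices. A row token and a column token are *compatible* if they satisfy all edges of their cell. Put $\kappa=1/(5c)$. For an unsatisfiable formula and large $N$ we have:

$(*)$ Any choice of one token for each row and each column is compatible on at most a fraction $4\delta\le s^{-\kappa}$ of the cells.

Let $L=\lceil8\lambda/\kappa\rceil$ and $D=\lceil4(2\lambda L+1)/\kappa\rceil$. Create one constraint for each sequence of $D$ cells. Its terms are the sets $\{a_1,b_1,\dots,a_D,b_D\}$ in which $a_h$ and $b_h$ are tokens for the row and the column of the $h$th cell, and every $a_h$ is compatible with every $b_{h'}$. A satisfiable formula gives a complete instance.

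*Claim.* If $(*)$ holds, the instance is $(s^\lambda,1/s)$-sound.

*Proof.* Suppose a set $\Lambda$ of at most $s^\lambda$ tokens satisfies more than $s^{2D-1}$ constraints. Pick one of these constraints uniformly. Choose a sequence of pairs $X_h=(a_h,b_h)\in\Lambda^2$ witnessing it, and then permute the $D$ positions uniformly. The resulting sequence $X$ is exchangeable.

Let $Y_h$ be the cell of $X_h$. The set of satisfied constraints is closed under permutations, so $Y$ is uniform on it. With all logarithms to base $s$, we have $H(Y)\ge2D-1$ and $H(X_h)\le2\lambda$.

The numbers $\sigma_j=H(X_{j+1}\mid X_1,\dots,X_j)$ lie in $[0,2\lambda]$. So some $j<L$ has $\sigma_j-\sigma_{j+1}\le\kappa/4$. Put $Z=(X_1,\dots,X_j)$, $a=a_{j+1}$ and $b=b_{j+2}$. Writing $\mathrm{MI}$ for mutual information, exchangeability gives
$$\mathrm{MI}(a;b\mid Z)\le \mathrm{MI}(X_{j+1};X_{j+2}\mid Z)=\sigma_j-\sigma_{j+1}\le\kappa/4 .$$
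Subadditivity and exchangeability give
$$2D-1\le H(Y)\le2\lambda L+D\cdot H(Y_{j+1}\mid Z).$$
Hence
$$H(\mathrm{row}(a)\mid Z)+H(\mathrm{col}(b)\mid Z)\ge H(Y_{j+1}\mid Z)\ge2-\kappa/4 .$$
We can therefore fix a value of $Z$ under which the conditional law $\pi$ of $(a,b)$ satisfies
$$\mathrm{MI}(a;b)+2-H(\mathrm{row}(a))-H(\mathrm{col}(b))\le\kappa/2. \tag{1}$$

Now choose, independently for each row, a token from the law of $a$ under $\pi$ given that row. Do the same for the columns using $b$. Choose arbitrarily for rows and columns of probability zero. Let $\pi'$ be the law of the two chosen tokens of a uniformly random cell. On the support of $\pi$,
$$\frac{\pi(a,b)}{\pi'(a,b)}=\frac{\pi(a,b)}{\pi(a)\pi(b)}\cdot s\,\pi(\mathrm{row}(a))\cdot s\,\pi(\mathrm{col}(b)).$$
So the left side of (1) is the relative entropy of $\pi$ with respect to $\pi'$. By Jensen's inequality, $\pi'$ gives mass at least $s^{-\kappa/2}$ to the support of $\pi$. That support consists of compatible pairs, which contradicts $(*)$. □

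This proves the lemma. □

**Theorem 6.** *Assume randomized ETH. Let $C$ and $\epsilon>0$ be constants, and let $r(k)\le k^C$. Then $\mathrm{Gap}(r,\epsilon)$ has no randomized algorithm running in time polynomial in $n$ and $m$. Hence $r$-DT has no $(1-\epsilon)r$-approximation for size.*

*Proof.* We may take $C$ to be a positive integer. Apply Lemma 3 with $\lambda=2C+4$, which fixes $D$. Set
$$G^*=3+C(2D+3\lambda+11),\qquad k_0=s^{2G^*+3\lambda+11},\qquad k=s^{2D}k_0,\qquad r=r(k),$$
$$\beta=s^{-2},\qquad\rho=s^{\lambda-3},\qquad p=\beta/\rho,\qquad\eta=\theta=1/s,\qquad J=\lceil4\ln s/p\rceil .$$
Let $G$ be the least integer for which $\mu:=r\rho^{-G}\le\beta/12$. Then $G\ge1$. Since $\rho^{G^*}=s^3k^C$, we also have $G\le G^*$ for large $s$. By minimality, $\mu>\beta/(12\rho)\ge s^{-\lambda}$. Note that $p^Gn_0=\beta^G\mu k_0$, so $rp^G\le\beta^G$.

We choose the design at random. Each token touches each group independently with probability $\beta$. Each point of a touched group then joins $P(t)$ independently with probability $1/\rho$.

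*Claim.* With probability $1-o(1)$, properties (D1)–(D4) hold.

*Proof.* A sum of independent indicators with mean at most $M$ exceeds $1.2M$ with probability at most $e^{-M/75}$. Every $M$ used below is at least $\beta^Gs^{-2\lambda}k_0\ge s^{\lambda+11}$. There are at most $2^N$ tokens, $N\le s^{10}$ and $2J\le s^\lambda$. So the number of choices of $A$, $\Lambda$ and $t$ is $\exp(O(s^{\lambda+10}))$, and a union bound covers all of them.

First reveal which tokens touch which groups. For $|A|=g\le G+1$, at most $1.2\beta^gk_0$ groups are touched by all of $A$. Now let $\Lambda$ be as in (D2). A group is touched by all of $A$, and by fewer than $\beta J/2$ tokens of $\Lambda$, with probability at most $\beta^ge^{-\beta J/8}\le\beta^g\theta/8$. So at most $\beta^gk_0\theta/4$ groups are of this kind.

Given the touches, the points behave independently. The point counts in (D1) and (D3) have means at most $1.2p^gn_0$ and $1.2\beta p^gn_0$, respectively. The count in (D2) has mean at most
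$$p^gn_0\left(\theta/4+1.2e^{-pJ/2}\right)\le\theta p^gn_0/2 .$$
These three properties follow.

For (D4), use the unconditioned distribution and fix $A$ with $|A|=G$. For a group $y$, let $V_y$ be its number of points in $I(A)$ if that number is at least 2, and let $V_y=0$ otherwise. These variables are independent, and
$$\mathbb E\,2^{V_y}\le1+\beta^G\sum_{j\ge2}\frac{(2\mu)^j}{j!}\le1+4\beta^G\mu^2 .$$
With $M=\beta^G\mu^2k_0$, Markov's inequality gives $\Pr[\sum_yV_y\ge12M]\le e^{4M}2^{-12M}\le e^{-4M}$. Finally, $12M=12\mu p^Gn_0\le\beta p^Gn_0$. □

We have $W\le J$, $2J\le s^\lambda$, $W\beta=2/s$ and $B=\Theta(\log s)$. So Lemmas 1 and 2 apply, with $4W\beta=8/s$ and $\epsilon_0=O((\log s)^{G^*}/s)$. Both quantities tend to zero. The instance has $N^{O(1)}$ items and $2^{O(N^{0.96})}$ tests. A polynomial-time algorithm for it would contradict randomized ETH. □

### 3.4 Hardness under Total External Path Length

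To pass from size to path length, we add a component that dominates the depths of the leaves.

**Theorem 7.** *In the ranges of $r$ and under the assumptions of Theorems 4 and 6, $r$-DT has no $(1-\epsilon)r$-approximation for total external path length, for any constant $\epsilon>0$.*

*Proof.* Take a hard Gap instance with $k$ classes of $r=r(k^3)$ items each and a small error parameter $\epsilon'$. Such instances are supplied by the two theorems after increasing $\gamma$ or $C$.

Let $Q=k^2$. Replace each item $x$ by the items $(x,j)$ for $1\le j\le Q$, labeled by the class of $x$ together with $j$. Keep the old tests, which ignore $j$, and add for each $j$ an *index test* containing the items with index $j$. The new instance has $k^3$ classes of $r$ items.

In the Yes case, find $j$ by a chain of index tests and then use the old tree, whose depth is at most $2k$. The total external path length is at most
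$$(1+\epsilon')k\sum_{j\le Q}(j+2k)=(1+\epsilon'+o(1))\,kQ^2/2 .$$

In the No case, take any consistent tree. Fixing $j$ gives a consistent tree for the old instance, so the items with index $j$ occupy at least $(1-\epsilon')n$ leaves. Choose one item from each leaf. Different indices occupy different leaves, so at most $\epsilon'nQ$ items are not chosen.

For fixed $x$, each test separates at most one of the items $(x,j)$ from the others. These items can therefore be ordered so that their depths are at least $0,1,\dots,Q-1$. Summing these bounds over the chosen items gives a total external path length of at least
$$nQ(Q-1)/2-\epsilon'nQ^2=(1-2\epsilon'-o(1))\,nQ^2/2 .$$
The ratio between the two cases is at least $(1-3\epsilon'-o(1))r$. □

## 4 New Lower Bounds for ConDT

We now replace the $k$ labels by two. Parity gadgets are a familiar tool for decision tree lower bounds [3, 10]. Here we attach a small parity problem to each item, and allow classmates to share the work of solving it only through their class tests.

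Start from an instance of Section 3.1 and an integer $w\ge1$. Replace each item $x$ by a *cube* of items $(x,z)$ with $z\in\{0,1\}^w$, and label $(x,z)$ by the parity of $z$. Keep the old tests, which ignore $z$. For each $j\le w$, add:

- for each old item $x$, the *private test* $\{(x,z):z_j=1\}$;
- for each class test $v\cup U(\alpha)$, the *refined test* $\{(x,z):x\in U(\alpha),\text{ or }x\in v\text{ and }z_j=1\}$.

**Lemma 4.** *Under the hypotheses of Lemma 1, the new instance has a consistent tree with at most $2^w(1+4W\beta)k$ leaves. Under the hypotheses of Lemma 2, every consistent tree has at least $(2^w-1)(1-\epsilon_0)n$ leaves.*

*Proof.* For the first part, extend each leaf of the tree from Lemma 1 by reading all of $z$. Use private tests if the leaf holds one old item. Use the refinements of $v\cup U(\alpha)$ if it holds a subset of $v\setminus U(\alpha)$.

For the second part, let $T'$ be a consistent tree. On a cube, each test is either constant or a coordinate of $z$. So the part of a cube that reaches a leaf is a subcube of constant parity, which has at most one point. It follows that each cube is split at exactly $2^w-1$ nodes.

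Form a tree $T$ for the old instance. Replace each private-test node by its 0-subtree, replace each refined test by its class test, and label the leaves arbitrarily.

*Claim.* If one node of $T'$ splits the cubes of two different old items $x$ and $x'$, then $x$ is exposed in $T$.

*Proof.* The test at this node must refine some $v\cup U(\alpha)$ with $x,x'\in v\setminus U(\alpha)$. On the path to it, let $\nu$ be the first node whose test equals or refines a class test $v\cup U(\alpha')$ with $x,x'$ not both in $U(\alpha')$.

Items from both cubes follow this path, so it takes the 0-branch at every private test. Every other test before $\nu$ is constant on each of the two cubes, with the value that its replacement in $T$ takes on the corresponding old item. Hence $x$ and $x'$ both reach $\nu$ in $T$. □

By Lemma 2, at least $(1-\epsilon_0)n$ old items are not exposed in $T$. Each of them accounts for $2^w-1$ internal nodes of $T'$ that split no other cube. A binary tree has more leaves than internal nodes, so the bound follows. □

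In the next theorem, $n$ denotes the number of examples in the ConDT instance.

**Theorem 8.** *For ConDT the following hold.*

1. *For every $0<\gamma<1$, with $\epsilon=2^{-\log^\gamma n}$, it is NP-hard to distinguish $\mathrm{OPT}\le\epsilon n$ from $\mathrm{OPT}\ge(1-\epsilon)n$.*
2. *Under randomized ETH, for every constant $0<\epsilon<1$, no randomized polynomial-time algorithm distinguishes $\mathrm{OPT}\le n^\epsilon$ from $\mathrm{OPT}\ge(1-\epsilon)n$.*

*Proof.* Lemma 4 produces $n=2^wrk$ examples. In the Yes case $\mathrm{OPT}\le2n/r$, and in the No case $\mathrm{OPT}\ge(1-2^{-w}-\epsilon_0)n$.

For the first part, use the instances from Theorem 4 with an exponent $\gamma''\in(\gamma,1)$, taking $r=\lfloor2^{\log^{\gamma''}k}\rfloor$ and $w=\lceil\log r\rceil$. Then $2^{-w}+\epsilon_0\le2/r\le2^{-\log^\gamma n}$ for large $k$.

For the second part, use the instances from Theorem 6 with $r=k^C$ for an integer $C\ge1/\epsilon$, and take $w=\lceil\log(2/\epsilon)\rceil$. Then $2n/r=O(k)=o(n^\epsilon)$ and $\epsilon_0=o(1)$. □

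## 5 Open Problems and Discussion

We have shown that the best approximation ratio for the size of a consistent decision tree equals the number of items per label, up to lower-order terms. This holds from two items per label to any polynomial number. It gives a quantitative form to the suggestion in [2] that the labeling determines the difficulty.

For polynomial $r$ our proof needs randomized ETH, and its instances have superpolynomially many tests compared with the number of items. It would be interesting to remove either feature. The sliding scale conjecture [5] would supply Theorem 3 with polynomially small $\delta$ and a polynomial alphabet. The proof of Theorem 4 would then give NP-hardness for $r\le k^c$ with some $c>0$.

For total external path length, a factor of $O(\log n)$ remains between Theorems 1 and 7. We expect that for fixed $r$ the best ratio is asymptotically $r$ times the best ratio for DT, but we have not proved this.
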